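# Nonparametric Marginal Analysis of Recurrent Events Data under Competing Risks: All Stages at Once

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A patient with a recurrent condition passes through a random and unbounded number of stages. Li (2014) proposed inverse probability of censoring weighted (IPCW) estimators for the gap time functions of each stage. Their consistency, weak convergence and bootstrap validity were established for one fixed stage and bounded censoring weights. We treat all stages simultaneously and allow unbounded weights. For the cumulative incidence estimator we give a necessary and sufficient condition for uniform consistency. We then give two explicit conditions that imply weak convergence and bootstrap validity. Both are necessary when the cause of an event cannot be predicted from the past. With bounded weights they reduce to $\Pr(N\ge j)\log j\to0$, where $N$ is the number of observed events. Sufficient conditions are also obtained for the four survival estimators and the cumulative cause-specific hazard. Finally, capping a few large weights gives an error bound that holds over all stages for every distribution and sample size, and a minimax lower bound shows that its logarithmic factor cannot be removed.

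***Keywords***: Bootstrap; Competing risks; Gap times; Infinitely many stages; Minimax bound; Simultaneous confidence band

# Chapter 1 Introduction

## 1.1 Motivation

In the dialysis study analyzed by Li (2014), 199 of 2886 patients had more than ten recurrences of shunt thrombosis. A central question was whether the gap time distribution changes from stage to stage. A limit theorem for a fixed stage justifies comparisons among a few stages chosen in advance. To examine all stages, or to choose among them after seeing the data, one needs a theorem that is uniform in the stage. This paper determines when such a theorem holds.

## 1.2 Quantities of Interest

Let $0=Y_0<Y_1<Y_2<\cdots$ be the event times. The sequence may stop, in which case the remaining $Y_j$ equal $\infty$. The $j$th event has gap time $T_j=Y_j-Y_{j-1}$ and cause $\Delta_j\in\{1,2\}$. The law of $X=(Y_j,\Delta_j)_{j\ge1}$ is arbitrary. The censoring time $C<\infty$ is independent of $X$, and $G(y)=\Pr(C\ge y)$.

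An event with $G(Y_j)=0$ is never seen. We therefore work with the identifiable cumulative incidence function (CIF)

$$F_k^{(j)}(t)=\Pr\{T_j\le t,\ \Delta_j=k,\ G(Y_j)>0\},\qquad 0\le t\le\infty. \tag{1}$$

Put $p_j=\Pr\{G(Y_j)>0\}$. When $p_j=1$, (1) is the marginal CIF $\Pr(T_j\le t,\Delta_j=k)$. In every case it is the function to which Li's estimator converges.

## 1.3 Observed Data and Challenges for Simultaneous Inference

For each of $n$ independent subjects we observe $C$ and all events with $Y_j\le C$. Their number $N$ is assumed finite. With $0/0=0$, define

$$\xi_j=\frac{I(Y_j\le C)}{G(Y_j)},\qquad v_j=E\xi_j^2=E\,\frac{I\{G(Y_j)>0\}}{G(Y_j)}. \tag{2}$$

Note that $E\xi_j=p_j$. Li assumes $G(\tau_c)>0$ and carries out the proof on $[0,\tau_c]$. We read this as the positivity condition

**(P)** $C\le\tau_c$ almost surely and $G(\tau_c)>0$.

We do not assume (P) unless we say so.

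Two difficulties arise. First, the sets $\{\Delta_j=1,Y_j\le C\}$, $j\ge1$, can pick out every subset of arbitrarily many subjects, so no bound on the pseudodimension holds across stages. Second, without (P) the estimated weights cannot be linearized uniformly.

## 1.4 Outline of the Paper

Chapter 2 discusses earlier work and Chapter 3 defines the estimators. Chapter 4 states the results, of which Theorem 2 is the main one. Chapter 5 gives examples and Chapter 6 concludes. The proofs are in Appendix A.

# Chapter 2 Literature Review

## 2.1 Gap Time Analysis with Finitely Many Stages

IPCW estimators for successive gap times were developed by Wang & Wells (1998) and Lin et al. (1999). Van der Laan et al. (2002) constructed locally efficient estimators, and Li (2014) treated competing causes. In these works the number of stages is fixed. Results on the mean function, such as Overgaard (2019) and Cortese & Scheike (2026), pool the events of all stages. We know of no earlier limit theorem for the stage-specific estimators that is uniform in the stage.

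## 2.2 Censored Data without Positivity

For the first stage, $v_1<\infty$ corresponds to the condition under which Gill (1983) and Ying (1989) proved weak convergence of the Kaplan–Meier estimator on the whole line. Dobler (2016) proved the bootstrap counterpart. We follow Gill and Dobler in controlling estimated weights by linear bounds for empirical distribution functions.

## 2.3 Estimation of Infinitely Many Means

A central limit theorem in a Banach space requires a tight Gaussian process with the right covariance, and a norm with tail $o(x^{-2})$. See Ledoux & Talagrand (1991, Chapter 10), and Paulauskas (1980) for the space $c_0$. Our conditions (A) and (B) are of these two classical types. Alexander (1987) showed that conditions of these types suffice for Vapnik–Červonenkis classes.

In general they do not suffice. Independent events with probabilities $q_j\le1/2$ form a Donsker class only if $\sum q_j^r<\infty$ for some $r$ (Dudley, 1978). Yet the Gaussian process is already tight when $q_j\log j\to0$ (Kuelbs et al., 2013). The quantity $\sup_jq_j\log(j+1)$ also appears in the local Glivenko–Cantelli bounds of Cohen & Kontorovich (2023), and Blanchard et al. (2024) showed that under dependence the covariances do not even determine consistency. Sufficiency in our problem rests on the ordering of recurrent events, through Lemma A3.

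Mendelson & Zinn (2006) restored the central limit theorem by truncating at levels that depend on the unknown law. Our capped estimator instead adapts the trimmed mean, for which see Lugosi & Mendelson (2019) and Oliveira et al. (2025).

# Chapter 3 The Nonparametric Marginal Estimators

## 3.1 Estimation of the Cumulative Incidence Function

Let $\hat G(y)=n^{-1}\sum_iI(C_i\ge y)$ and $\hat\xi_{ij}=I(Y_{ij}\le C_i)/\hat G(Y_{ij})$. Li's estimator is

$$\hat F_k^{(j)}(t)=n^{-1}\sum_{i=1}^n\hat\xi_{ij}\,I(T_{ij}\le t,\Delta_{ij}=k). \tag{3}$$

Li uses a strict inequality in $\hat G$. Our convention also accommodates atoms of $C$.

## 3.2 Estimation of the Survival and Cumulative Cause-specific Hazard Functions

Write $\hat F^{(j)}=\hat F_1^{(j)}+\hat F_2^{(j)}$. Li's four survival estimators are

$$\hat S_a^{(j)}(t)=1-\hat F^{(j)}(t),\qquad 
\hat S_b^{(j)}(t)=n^{-1}\sum_i\frac{I(Y_{i(j-1)}+t<Y_{ij},\ Y_{i(j-1)}+t\le C_i)}{\hat G(Y_{i(j-1)}+t)},$$

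$$\hat S_c^{(j)}(t)=\prod_{0<u\le t}\Big\{1-\frac{\hat F^{(j)}(du)}{\hat S_b^{(j)}(u-)}\Big\},\qquad 
\hat S_d^{(j)}(t)=\hat F^{(j)}(\infty)-\hat F^{(j)}(t).$$

Each gives a hazard estimator $\hat\Lambda_k^{(j)}(t)=\int_{(0,t]}\hat F_k^{(j)}(du)/\hat S^{(j)}(u-)$. The targets are obtained by applying the same formulas to (1) and to

$$S_b^{(j)}(t)=\Pr\{Y_{j-1}+t<Y_j,\ G(Y_{j-1}+t)>0\}.$$

When $p_j=1$, they are the marginal survival and cumulative cause-specific hazard functions.

## 3.3 A Capped Estimator

Let $r_j=\lceil2\log(j+1)\rceil$. Let $\bar\xi_j$ be the $r_j$th largest of $\hat\xi_{1j},\dots,\hat\xi_{nj}$, with $\bar\xi_j=0$ if $r_j>n$. We propose

$$\check F_k^{(j)}(t)=n^{-1}\sum_{i=1}^n(\hat\xi_{ij}\wedge\bar\xi_j)\,I(T_{ij}\le t,\Delta_{ij}=k). \tag{4}$$

## 3.4 Bootstrap Versions

Draw $n$ subjects with replacement, and let $W_i$ be the number of times subject $i$ is drawn. A star denotes an estimator recomputed from this sample, including $\hat G^*$. For $\check F^*$ we apply (4), cap included, to the $n$ total weights $W_iI(Y_{ij}\le C_i)/\hat G^*(Y_{ij})$.

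# Chapter 4 Asymptotic Theory and Bootstrap Inference

## 4.1 Uniform Consistency and Weak Convergence

**Theorem 1.** *We have $\sup_{j,k,t}|\hat F_k^{(j)}(t)-F_k^{(j)}(t)|\to0$ in probability if and only if $p_j\to0$. Under (P) the convergence holds almost surely.*

For weak convergence, fix any set of stages $\mathcal J\subset\{1,2,\dots\}$ and stage weights $w_j>0$. The basic case is all stages with $w_j=1$. Increasing weights give narrower bands at rare stages, and decreasing weights cover the case where $p_j=1$ for all $j$. Put

$$\sigma_j^2=w_j^2v_j,\qquad H=\sup_{j\in\mathcal J}w_j\xi_j.$$

The two main conditions do not involve the causes:

**(A)** Every $\sigma_j$ is finite, and $\sum_{j\in\mathcal J}\exp(-\varepsilon/\sigma_j^2)<\infty$ for every $\varepsilon>0$.

**(B)** $x^2\Pr(H>x)\to0$ as $x\to\infty$.

If $\mathcal J$ contains all stages and $\sigma_j$ is finite and nonincreasing, (A) is equivalent to $\sigma_j^2\log j\to0$.

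Sufficiency uses a regularity condition on the stage weights:

**(W)** There is an integer $d\ge1$ such that, for every $m\ge1$, the set $\mathcal J_m=\{j\in\mathcal J:2^{-m-1}<\sigma_j^2\le2^{-m}\}$ is a union of at most $2^{dm}$ sets, on each of which $w_l\le2w_j$ whenever $l<j$.

This is automatic for constant or nondecreasing weights. Using singletons, it also holds for arbitrary weights when $\sum\sigma_j^p<\infty$ for some $p>0$.

Necessity uses the assumption that both causes remain possible at every event:

**(U)** For some $\eta>0$ and all $j\in\mathcal J$, we have $\eta\le\Pr(\Delta_j=1\mid Y_1,\dots,Y_j,\Delta_1,\dots,\Delta_{j-1})\le1-\eta$ on $\{Y_j<\infty\}$.

On $\mathcal T=\mathcal J\times\{1,2\}\times[0,\infty]$ define

$$D_n(j,k,t)=n^{1/2}w_j\{\hat F_k^{(j)}(t)-F_k^{(j)}(t)\},\qquad D_n^*(j,k,t)=n^{1/2}w_j\{\hat F_k^{(j)*}(t)-\hat F_k^{(j)}(t)\},$$

$$\phi_{jk}(t)=w_j\big[\xi_jI(T_j\le t,\Delta_j=k)-E\{\xi_jI(T_j\le t,\Delta_j=k)\mid C\}\big].$$

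**Theorem 2.** *(i) Assume (A), (B) and (W). Then $D_n$ converges weakly in $\ell^\infty(\mathcal T)$ to a tight mean-zero Gaussian process $\mathbb D$ with covariance $E\phi_{jk}(t)\phi_{j'k'}(t')$. Given the data, $D_n^*$ converges weakly to $\mathbb D$ in probability.*

*(ii) Assume (U). If $D_n$ converges weakly in $\ell^\infty(\mathcal T)$ to any tight limit, then (A) and (B) hold.*

Under (P) we have $I(N\ge j)\le\xi_j\le I(N\ge j)/G(\tau_c)$. In Li's setting the theorem therefore takes a simple form.

**Corollary.** *Assume (P), and take all stages with $w_j=1$. The conclusions of Theorem 2(i) hold if*

$$\Pr(N\ge j)\log j\to0.$$

*Under (U) this condition is also necessary. In particular, $E\log(1+N)<\infty$ suffices.*

## 4.2 The Survival and Cumulative Cause-specific Hazard Functions

Fix finite horizons $\tau_j$ and let

$$\xi_j^0=\sup_{0\le t\le\tau_j}\frac{I(Y_{j-1}+t<Y_j,\ Y_{j-1}+t\le C)}{G(Y_{j-1}+t)}.$$

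Call an estimator *valid* if its error, multiplied by $n^{1/2}w_j$ and indexed by $j\in\mathcal J$ and $t\le\tau_j$, satisfies both conclusions of Theorem 2(i) with some tight mean-zero Gaussian limit.

**Theorem 3.** *Assume (A), (B) and (W). For statements involving $\hat S_b$ or $\hat S_c$, assume them also with $\xi_j^0$ in place of $\xi_j$.*

*(i) $\hat S_a$, $\hat S_b$ and $\hat S_d$ are valid.*

*(ii) If $\inf_jS_b^{(j)}(\tau_j)>0$, then $\hat S_c$ is valid.*

*(iii) Let $\hat S$ be covered by (i) or (ii), and let its target satisfy $\inf_jS^{(j)}(\tau_j)\ge\eta_0>0$. Then $\hat\Lambda_k$, truncated to $[0,2/\eta_0]$ and set to zero where undefined, is valid. The truncation can be omitted if $\inf_jw_j>0$.*

For a single stage the assumptions (A), (B) and (W) reduce to $v_j<\infty$ and $E(\xi_j^0)^2<\infty$. Both hold under (P), so Theorems 1–3 contain Li's result, with the targets of Sections 1.2 and 3.2. If $p_j=1$, then $v_j<\infty$ alone is enough. Indeed, given $X$, Doob's inequality for the martingale $I(C\ge y)/G(y)$, $y\le Y_j$, yields $E(\xi_j^0)^2\le4v_j$.

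## 4.3 The Capped Estimator and a Minimax Bound

Capping removes the need for (B) and (W) without changing the limit.

**Theorem 4.** *(i) For every $\delta>0$ there is a constant $A_\delta$, depending only on $\delta$, such that for every $n$ and every law of $X$ and $C$,*

$$\Pr\Big\{\sup_{k,t}|\check F_k^{(j)}(t)-F_k^{(j)}(t)|\le A_\delta\sqrt{\frac{v_j\log(j+1)}{n}}\ \text{ for all }j\ge1\Big\}\ge1-\delta.$$

*(ii) Suppose every $\sigma_j$ is finite and $\sigma_j^2\log j\to0$ along $\mathcal J$. Then the conclusions of Theorem 2(i) hold for $\check F$, with the same covariance.*

For the lower bound, fix the laws of $(Y_j)_{j\ge1}$ and $C$. Let $\mathcal P$ be the model in which the conditional law of the causes is arbitrary. The numbers $\sigma_j$ are constant over $\mathcal P$.

**Theorem 5.** *Let $\mathcal B\subset\mathcal J$ have $m\ge1$ elements, and suppose $\sigma_j\ge\sigma$ on $\mathcal B$, where $0<\sigma<\infty$. For all large $n$, any estimators $\bar F_j$ satisfy*

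$$\sup_{P\in\mathcal P}P\Big\{\max_{j\in\mathcal B}n^{1/2}w_j|\bar F_j-F_1^{(j)}(\infty)|\ge\frac{\sigma}{50}\sqrt{\log(m+1)}\Big\}\ge\frac14.$$

Suppose $\mathcal J$ contains all stages and $\sigma_j$ is nonincreasing, and take $\mathcal B=\{1,\dots,m\}$. Measure the weighted uniform error by its $0.8$ quantile. Theorems 4 and 5 show that its minimax value over $\mathcal P$ is asymptotically

$$n^{-1/2}\sup_j\sigma_j\sqrt{\log(j+1)},$$

up to universal constants, and that $\check F$ attains it. If the supremum is infinite, no estimator has rate $n^{-1/2}$ over $\mathcal P$.

## 4.4 Bootstrap Confidence Bands and Hypothesis Testing

Assume the conditions of Theorem 2(i) and $\mathbb D\not\equiv0$. The distribution function of $\sup_{\mathcal T}|\mathbb D|$ is then continuous and strictly increasing on $[0,\infty)$ (Gaenssler et al., 2007). Let $\hat q$ be the conditional $1-\alpha$ quantile of $\sup_{\mathcal T}|D_n^*|$. It follows that the band

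$$\hat F_k^{(j)}(t)\pm\hat q/(n^{1/2}w_j)$$

covers $F_k^{(j)}(t)$ for all $(j,k,t)\in\mathcal T$ with probability tending to $1-\alpha$. The same holds for $\check F$ under the conditions of Theorem 4(ii).

Reject $F_k^{(j)}(t)=F_k^{(j')}(t)$ whenever the two intervals are disjoint. This tests Li's first hypothesis for all pairs of stages, both causes and all times, with asymptotic familywise error at most $\alpha$.

# Chapter 5 Examples

## 5.1 Infinitely Many Identified Stages

Let the gap times be independent and identically distributed. Let $G(y)=e^{-\theta y}$ and suppose $\rho=Ee^{\theta T_1}<\infty$. Then $p_j=1$ and $v_j=\rho^j$ for every $j$.

Take $w_j=\rho^{-j/2}j^{-a}$ with $a>0$. Then $\sigma_j=j^{-a}$, so (A) and (W) hold. The sequence $\rho^{-j}\xi_j^2$ is a nonnegative martingale with mean one, and Doob's inequality gives

$$x^2\Pr\Big(\sup_{j>J}w_j\xi_j>x\Big)\le J^{-2a}.$$

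The first $J$ terms are square integrable, so (B) follows. Theorem 2 thus gives one band for the marginal CIFs of every stage. Under (U), weak convergence fails for $a=0$.

## 5.2 A Case Where Capping Is Needed

Let $C$ be uniform on $(0,1)$, let $w_j=1$, and let the causes be independent fair coin tosses. A subject has exactly $L$ events, where $\Pr(L=l)=1/\{l(l+1)\}$. The first $L-1$ occur before time $1/2$, and the last occurs at $1-1/(L+1)$.

Then $v_j\le2\Pr(L>j)+(j+1)\Pr(L=j)\le3/j$, so (A) holds. However,

$$\Pr(H>x)\ge\sum_{l\ge x}\frac1{l(l+1)^2}\sim\frac1{2x^2},$$

so (B) fails. The process $D_n$ converges weakly on every finite set of stages but has no tight limit over all stages. The capped estimator converges over all stages.

# Chapter 6 Conclusions

The fixed-stage theory of the IPCW gap time estimators extends to all stages and to unbounded censoring weights. For the CIF estimator, under (U) and (W), conditions (A) and (B) are exactly what is required.

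We have not characterized weak convergence when (U) or (W) fails, and the minimax statement holds only up to constants. When $v_j=\infty$, Theorem 5 excludes the rate $n^{-1/2}$ over $\mathcal P$. Limit laws at slower rates are not studied here.

# APPENDIX

## Appendix A Proofs

We write VW for van der Vaart & Wellner (1996). Weak convergence and its conditional version are understood as in that book, with outer probability where needed. For a path $c$, let $\|c\|$ be its supremum norm, and let $\|c\|_v$ be $|c(0)|$ plus its total variation.

The vector $W$ is either $(1,\dots,1)$ or the vector of bootstrap counts. Put $G^W(y)=n^{-1}\sum_iW_iI(C_i\ge y)$. Probabilities refer to the data and $W$ jointly, so each argument covers the estimator and its bootstrap version together.

### Appendix A.1 Three Lemmas

For $K\ge1$, let $\mathcal E_K$ be the event that, for all $y$,

$$G(y)\le K\max\{G^W(y),1/n\}\quad\text{and}\quad n^{-1}\sum_iW_i^2I(C_i\ge y)\le KG(y).$$

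**Lemma A1.** *There are universal constants $\delta_K\to0$ with $\Pr(\mathcal E_K^c)\le\delta_K$. On $\mathcal E_K$, every nondecreasing $h\ge0$ satisfies*

$$n^{-1}\sum_iW_i^2h(C_i)\le K\,Eh(C). \tag{A1}$$

*Proof.* Represent $I(C_i\ge y)$ as $I\{U_i\le G(y)\}$, with independent uniform $U_i$ whose empirical distribution function is $\Gamma_n$. For $\lambda\ge1$,

$$\Pr\Big\{\sup_{u\ge U_{(1)}}u/\Gamma_n(u)>\lambda\Big\}\le\lambda e^{1-\lambda}$$

(Shorack & Wellner, 1986, Section 10.3). Also $\Pr(nU_{(1)}>\lambda)\le e^{-\lambda}$. Hence $G\le\lambda\max(\hat G,1/n)$ except with probability at most $\lambda e^{1-\lambda}+e^{-\lambda}$. The same bound, applied given the data, compares $\hat G$ with $\hat G^*$. Taking $\lambda=K^{1/2}$ handles the first inequality.

Given $W$, the process $\sum_iW_i^2I(U_i\le u)/(nu)$ is a nonnegative reverse martingale in $u$. By Doob's inequality, the second inequality fails with probability at most $EW_1^2/K\le2/K$. It extends to open half-lines by taking limits. Integration over the level sets of $h$ gives (A1). ∎

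**Lemma A2.** *Let $(c_i,d_i)$ be independent pairs, where $c_i$ is a process on an interval starting at $0$, $d_i\ge0$, and $\|c_i\|\|c_i\|_v\le d_i^2$. Suppose $\sum_iEd_i^2\le s^2$, and put $R=\|\sum_i(c_i-Ec_i)\|$. For a universal constant $A_1$ we have $ER\le A_1s$. If also every $d_i\le\kappa$, then for all $u>0$,*

$$\Pr\{R>A_1(s\sqrt u+\kappa u)\}\le2e^{-u}.$$

*Proof.* Fix the paths and put $D^2=\sum_id_i^2$. Let $V(t)=2\sum_i\|c_i\|V_i(t)$, where $V_i(t)$ is the variation of $c_i$ on $[0,t]$. Then

$$\sum_i\{c_i(t)-c_i(t')\}^2\le|V(t)-V(t')|,\qquad 0\le V\le2D^2.$$

So the vectors $(c_i(t))_{i\le n}$ have Euclidean norm at most $D$ and can be covered by $1+2D^2/x^2$ balls of radius $x$. Let $R'=\|\sum_i\epsilon_ic_i\|$, with independent random signs $\epsilon_i$. The entropy bound for sub-Gaussian processes (VW, Corollary 2.2.5) gives $E_\epsilon\exp\{R'^2/(A_0D)^2\}\le2$ for a universal $A_0$.

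Symmetrization (VW, Lemma 2.3.6) now gives $ER\le2A_0s$. Since $2\lambda R'\le R'^2/(A_0D)^2+A_0^2\lambda^2D^2$, it also gives

$$Ee^{\lambda R}\le2\prod_iEe^{A_0^2\lambda^2d_i^2}\le2e^{2A_0^2\lambda^2s^2},\qquad 0<\lambda\le1/(A_0\kappa).$$

The last step uses $e^x\le1+2x$ on $[0,1]$. Take $\lambda=A_0^{-1}\min(\sqrt u/s,1/\kappa)$. Markov's inequality gives $\Pr(R>3u/\lambda)\le2e^{-u}$, so $A_1=3A_0$ works. ∎

The next lemma replaces a union bound over stages by a union bound over subjects.

**Lemma A3.** *Let $I_1,\dots,I_n$ be independent random sets, each empty or made of consecutive elements of a fixed set of stages $\mathcal B$. Suppose $\sum_i\Pr(I_i\ne\emptyset)\le\nu$, and $\sum_i\Pr(j\in I_i)\le\mu$ for all $j\in\mathcal B$. For every integer $r\ge1$,*

$$\Pr(\text{some }j\text{ lies in more than }r\text{ of the sets})\le\nu\mu^r/r!.$$

*Proof.* If $r+1$ of the sets share a point, the largest of their minima lies in all of them. So for some $i$, the set $I_i$ is nonempty and $\min I_i$ lies in $r$ other sets. Given $I_i$, independence bounds the probability of this by $\mu^r/r!$. Sum over $i$. ∎

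We will use that $\mu^r/r!\le(e\mu/r)^r\le e^{-r}$ when $r\ge e^2\mu$.

### Appendix A.2 Conditioning on the Censoring Times

We treat $\hat S_b$ as an additional type $k=0$. Suppressing $(j,k)$, define $f$ and $Z$ as follows.

- For $k=1,2$, let $f(t)=I(Y_j<\infty,T_j\le t,\Delta_j=k)$ and $Z(t)=Y_j$.
- For $k=0$, let $f(t)=I(Y_{j-1}+t<Y_j)$ and $Z(t)=Y_{j-1}+t$, with $t\le\tau_j$. In this case read $\xi_j^0$ for $\xi_j$ throughout, including in $v_j$, $\sigma_j$ and $H$.

For a nonincreasing $g$ with $g(C)>0$, let $\zeta^g(t)=f(t)I\{Z(t)\le C\}/g\{Z(t)\}$. Call a nonnegative function *rising* if it is nondecreasing up to some point and zero from there on, where the second part may be empty. The following facts are immediate from the definitions.

1. The path $\zeta^g$ is rising, so $\|\zeta^g\|_v\le2\|\zeta^g\|$. Also $\zeta^G\le\xi_j$.
2. For fixed $X$, $\xi_j$ is nondecreasing in $C$.
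3. The sequence $j\mapsto\xi_j$ is rising.

The target is $\Psi(t)=E\zeta^G(t)$. Define

$$c_i=n^{-1/2}W_iw_j\zeta_i^{G^W},\qquad a_{ij}=n^{-1/2}W_iw_j\xi_{ij},\qquad D^W_{jk}=\sum_ic_i-n^{1/2}w_j\Psi,$$

with $c_i=0$ when $W_i=0$. Thus $D^W_{jk}$ is the weighted deviation from the truth of the estimator or of its bootstrap version. At stages with $v_j=0$ everything vanishes almost surely, and we ignore them.

Let $\mathcal A$ be the $\sigma$-field generated by all $W_i$ and $C_i$. Then $\mathcal E_K\in\mathcal A$, and given $\mathcal A$ the processes $c_i$ are independent. Put $s_j^2=K^3\sigma_j^2$. If $c_i(t)>0$, then $G^W\{Z_i(t)\}\ge1/n$. By fact 2 and (A1), on $\mathcal E_K$,

$$0\le c_i\le Ka_{ij},\qquad\sum_iE\{(Ka_{ij})^2\mid\mathcal A\}\le s_j^2. \tag{A2}$$

In the conditional mean, $G^W$ cancels exactly:

$$\sum_iE\{c_i(t)\mid\mathcal A\}=n^{1/2}w_j\{\Psi(t)-\pi(t)\},$$

where $\pi(t)=\Pr_X[f(t)=1,\ G\{Z(t)\}>0=G^W\{Z(t)\}]$ is computed with $G^W$ held fixed. On $\mathcal E_K$, $G^W(y)=0$ implies $G(y)\le K/n$. Hence $\pi(t)\le(K/n)E\zeta^G(t)^2\le Kv_j/n$. Since also $\pi\le\pi^{1/2}$,

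$$n^{1/2}w_j\|\pi\|\le\min(s_j,\ Kw_jv_jn^{-1/2}). \tag{A3}$$

For $M>0$, apply Lemma A2 given $\mathcal A$ to the rising paths $c_i\wedge M$, with $d_i^2=2(Ka_{ij}\wedge M)^2$. By (A2), truncation changes the conditional mean of the sum by at most $s_j^2/M$. Therefore, on $\mathcal E_K$, for all $M,u>0$,

$$\Pr\Big\{\Big\|\sum_i(c_i\wedge M)-n^{1/2}w_j\Psi\Big\|>2A_1(s_j\sqrt u+Mu)+\frac{s_j^2}{M}+s_j\ \Big|\ \mathcal A\Big\}\le2e^{-u}. \tag{A4}$$

**Lemma A4.** *Fix $(j,k)$ with $v_j<\infty$, and put $\phi(t)=w_j[\zeta^G(t)-E\{\zeta^G(t)\mid C\}]$. The class $\{\phi(t)\}$ is Donsker, and $\|D_{jk}^W-n^{-1/2}\sum_iW_i\phi_i\|\to0$ in probability.*

*Proof.* Let $c_i'=n^{-1/2}W_iw_j\zeta_i^G$ and $\gamma_n=\|G^W-G\|$. The Dvoretzky–Kiefer–Wolfowitz inequality, used twice in the bootstrap case, gives $\gamma_n\to0$ in probability. Where $c_i>0$, we have $|c_i-c_i'|=c_i|G-G^W|(Z_i)/G(Z_i)$ and $1/G(Z_i)\le\xi_{ij}$. So on $\mathcal E_K$,

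$$\|c_i-c_i'\|\le Ka_{ij}\min(1,\gamma_n\xi_{ij}),\qquad\|c_i-c_i'\|_v\le4Ka_{ij}. \tag{A5}$$

By (A1),

$$\sum_iE(\|c_i-c_i'\|\|c_i-c_i'\|_v\mid\mathcal A)\le4K^3w_j^2\,E\{\xi_j^2\min(1,\gamma\xi_j)\}\big|_{\gamma=\gamma_n}.$$

The right side tends to zero in probability by dominated convergence. The difference in the lemma is the conditionally centered sum of the $c_i-c_i'$, minus $n^{1/2}w_j\pi$. It is negligible by Lemma A2, (A3) and Lemma A1.

Next write $\zeta^G=\zeta^+-\zeta^-$, with $\zeta^+(t)=\sup_{u\le t}\zeta^G(u)$. Each of $\zeta^\pm$ and $E(\zeta^\pm\mid C)$ is a nonnegative family $g_t$, nondecreasing in $t$, with a square-integrable envelope $\bar g$. For $t>u$ we have $E(g_t-g_u)^2\le E\bar g(g_t-g_u)$. Its $L_2$ bracketing numbers are therefore $O(\varepsilon^{-2})$, and it is Donsker (VW, Theorem 2.5.6). Hence $\{\phi(t)\}$ is Donsker. ∎

### Appendix A.3 Proof of Theorem 2(i)

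The key step is to bound what truncation removes, at all stages at once.

**Lemma A5.** *Assume (B) and (W), and let $\varepsilon>0$. With probability tending to one,*

$$\sum_i(a_{ij}-M)_+\le710\,\sigma_j^2/M+\varepsilon$$

*for all $M>0$ and all $j\in\mathcal J$ with $\sigma_j^2\le1/2$.*

*Proof.* Let $h(x)=x^2\Pr(H>x)$ and $\bar h=\sup h<\infty$. Since $EW_1^4$ is bounded in $n$, (B) gives, for each $x>0$,

$$\Pr\Big(\max_i\sup_ja_{ij}>x\Big)\le x^{-2}E\{W_1^2h(xn^{1/2}/W_1);\,W_1>0\}\to0. \tag{A6}$$

Also $\sum_iW_i^2\le3n$ with probability tending to one, because this sum has mean and variance at most $2n$. Condition on such a $W$, and let $Q_j(x)=\#\{i:a_{ij}>x\}$.

Let $\mathcal B\subset\mathcal J_m$ be one of the sets in (W). On $\mathcal B$, define $a'_{ij}$ as $a_{ij}$ with $w_j$ replaced by $\max\{w_l:l\in\mathcal B,\ l\le j\}$. Then $a_{ij}\le a'_{ij}\le2a_{ij}$, and $j\mapsto a'_{ij}$ is rising on $\mathcal B$ by fact 3. For an integer $q\ge1$, Lemma A3 therefore applies to $I_i=\{j\in\mathcal B:a'_{ij}>2^{-q}\}$. By Chebyshev's inequality and the definition of $\bar h$, we may take

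$$\mu=12\cdot4^q2^{-m},\qquad\nu=12\,\bar h\,4^q.$$

Put $r'=\lceil e^2\mu\rceil+2(d+2)q$ and $r=r'+d+1$. There are at most $2^{dm}=(12\cdot4^q/\mu)^d$ sets $\mathcal B$, so

$$\Pr\Big\{\sup_{j\in\mathcal J_m}Q_j(2^{-q})>r\ \Big|\ W\Big\}\le\bar h\,(12\cdot4^q)^{d+1}\mu\,\frac{\mu^{r'}}{r'!}\le\bar h\,12^{d+1}4^{-q}\mu e^{-\mu}.$$

Since $\mu e^{-\mu}\le2\int_{\mu/2}^\mu e^{-y}dy$, the factors $\mu e^{-\mu}$ sum over $m$ to at most $2$. Now sum over $q>q_0$. Except with conditional probability at most $\bar h12^{d+1}4^{-q_0}$, all $q>q_0$ and all the stages concerned satisfy

$$Q_j(2^{-q})\le24e^2\sigma_j^24^q+(d+2)(2q+1).$$

If in addition every $a_{ij}\le2^{-q_0}$, then

$$\sum_i(a_{ij}-M)_+=\int_M^\infty Q_j(x)\,dx\le\sum_{q>q_0,\ 2^q<2/M}2^{-q}Q_j(2^{-q})\le\frac{96e^2\sigma_j^2}{M}+(d+2)\sum_{q>q_0}\frac{2q+1}{2^q}.$$

Here $96e^2<710$. Let $n\to\infty$, using (A6), and then let $q_0\to\infty$. ∎

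We now show that late stages are negligible:

$$\lim_{J\to\infty}\limsup_{n\to\infty}\Pr\Big(\sup_{j>J,\,k}\|D_{jk}^W\|>\varepsilon\Big)=0\quad\text{for every }\varepsilon>0. \tag{A7}$$

Fix $K$ and $\varepsilon$. Condition (A) implies $\sigma_j\to0$, so $s_j\le\varepsilon$ and $\sigma_j^2\le1/2$ for all large $j$. In (A4) take $M=s_j^2/\varepsilon$ and $u=\varepsilon^2/s_j^2$. The threshold there is then at most $(4A_1+2)\varepsilon$.

Apply Lemma A5 with $\varepsilon/K$. On $\mathcal E_K$, outside an event of vanishing probability, all these stages satisfy

$$\Big\|\sum_i(c_i-M)_+\Big\|\le K\sum_i(a_{ij}-M/K)_+\le711\varepsilon.$$

Consequently, for large $J$,

$$\limsup_n\Pr\Big\{\sup_{j>J,\,k}\|D^W_{jk}\|>(4A_1+713)\varepsilon\Big\}\le\delta_K+4\sum_{j>J}\exp\Big(-\frac{\varepsilon^2}{K^3\sigma_j^2}\Big).$$

Letting $J\to\infty$ and then $K\to\infty$ proves (A7).

On the stages $j\le J$, Lemma A4 gives, uniformly,

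$$D_n=n^{-1/2}\sum_i\phi_i+o_p(1),\qquad D_n^*=n^{-1/2}\sum_i(W_i-1)\phi_i+o_p(1).$$

The bootstrap is valid in probability over every Donsker class (VW, Theorem 3.6.1). Both conclusions therefore hold on $j\le J$.

These tight limits are consistent as $J$ varies, so they can be realized jointly as a Gaussian sequence $\mathbb D=(\mathbb D_j)$. By the portmanteau theorem and (A7), $\sup_{j>J}\|\mathbb D_j\|\to0$ in probability. Hence $\mathbb D$ is a uniform limit in probability of tight elements, and is itself tight. The paths of $D_n$ are bounded, because the estimator vanishes at all but finitely many stages and $w_j\Psi\le\sigma_j$.

Let $\Pi_J$ set the stages $j>J$ to zero. Every 1-Lipschitz function $\psi$ bounded by $1$ satisfies

$$|\psi(z)-\psi(\Pi_Jz)|\le2\wedge\sup_{j>J}\|z_j\|.$$

For $z=\mathbb D$, $D_n$ and $D_n^*$, the expectation of the right side vanishes as $n\to\infty$ and then $J\to\infty$. For $D_n^*$ this holds because it is the difference of the two versions of $D^W$, and Markov's inequality passes from joint to conditional expectations. The convergence on finitely many stages thus extends to $\ell^\infty(\mathcal T)$. ∎

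This last argument uses only (A7) and the conclusions on finite sets of stages. We reuse it below.

### Appendix A.4 Proof of Theorem 2(ii)

Take $W_i=1$ and $b_{ij}=n^{-1/2}w_j\hat\xi_{ij}$. On $\mathcal E_K$ we have $\hat G\le KG$, and so $a_{ij}\le Kb_{ij}$. Consider

$$D_{nj}=D_n(j,1,\infty)=\sum_ib_{ij}I(\Delta_{ij}=1)-n^{1/2}w_jF_1^{(j)}(\infty).$$

Let $\mathcal G_j$ be generated by all $C_i$, all $Y_{il}$ with $l\le j$, and all $\Delta_{il}$ with $l<j$. The $b_{il}$ with $l\le j$ are $\mathcal G_j$-measurable. Given $\mathcal G_j$, the indicators with $b_{ij}>0$ are independent, with success probabilities in $[\eta,1-\eta]$.

*Step 1: every $v_j$ is finite.* Let $R_n$ be the difference of two conditionally independent copies of $D_{nj}$ given $\mathcal G_j$. The sequence $R_n$ is tight. With $V_n=\sum_ib_{ij}^2$,

$$E(R_n^2\mid\mathcal G_j)\ge\eta V_n,\qquad E(R_n^4\mid\mathcal G_j)\le3V_n^2.$$

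The Paley–Zygmund inequality gives $\Pr(R_n^2\ge\eta V_n/2\mid\mathcal G_j)\ge\eta^2/12$. If $v_j=\infty$, then $\sum_ia_{ij}^2\to\infty$ almost surely, and hence $V_n\to\infty$ in probability. This contradicts tightness.

*Step 2: (A) holds.* By Step 1 and Lemma A4, the tight limit is the Gaussian process $\mathbb D$ with the stated covariance. Put $\psi_j=\phi_{j1}(\infty)$. For $l<j$, the difference $\psi_j-\psi_l$ is $w_j\xi_jI(\Delta_j=1)$ plus a function of $(C,Y_1,\dots,Y_j,\Delta_1,\dots,\Delta_{j-1})$. Taking the conditional variance gives

$$E(\psi_j-\psi_l)^2\ge\eta(1-\eta)\sigma_j^2.$$

For a tight Gaussian process, the covering numbers $\mathcal N(s)$ of the index set in the standard deviation metric are finite, and $s^2\log\mathcal N(s)\to0$ as $s\downarrow0$. This is Sudakov's theorem (Ledoux & Talagrand, 1991, Corollary 3.19; VW, Example 1.5.10).

Therefore $m(s)=\#\{j\in\mathcal J:\sigma_j>s\}$ is finite and $s^2\log\{1+m(s)\}\to0$. It follows that

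$$\sum_je^{-\varepsilon/\sigma_j^2}\le m(1)+\sum_{l\ge0}m(2^{-l-1})e^{-\varepsilon4^l}<\infty.$$

*Step 3: (B) holds.* Let $\chi$ be the first stage $j>J$ in $\mathcal J$ with $\max_ib_{ij}>2\varepsilon$. Then $\{\chi=j\}\in\mathcal G_j$. On this event choose the first maximizing subject, and condition also on the $j$th causes of all other subjects. The two possible values of $D_{nj}$ differ by more than $2\varepsilon$, and each has probability at least $\eta$. Summing over $j$,

$$\eta\Pr(\chi<\infty)\le\Pr\Big(\sup_{j>J}|D_{nj}|\ge\varepsilon\Big).$$

Since $E\psi_j^2\le\sigma_j^2$, the portmanteau theorem bounds the limit superior of the right side by $2\sum_{j>J}e^{-\varepsilon^2/(2\sigma_j^2)}$. By (A), this tends to zero as $J\to\infty$.

For each fixed $j$, $v_j<\infty$ gives $\max_ia_{ij}\to0$ in probability. Combining these facts with $a_{ij}\le Kb_{ij}$ on $\mathcal E_K$, we obtain $n^{-1/2}\max_iH_i\to0$ in probability. The $H_i$ are independent copies of $H$, so $n\Pr(H>n^{1/2})\to0$. This is equivalent to (B). ∎

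### Appendix A.5 Proof of Theorem 1

For $j>\max_iN_i$ the estimator is zero, whereas $F_1^{(j)}(\infty)+F_2^{(j)}(\infty)=p_j$. Since $p_j$ is nonincreasing, this proves necessity.

Suppose $p_j\to0$. For a fixed stage, the version of (3) with weights $\xi_{ij}$ is uniformly consistent by the Glivenko–Cantelli theorem. By (A5), which needs no moment assumption, it differs from (3) on $\mathcal E_K$ by at most $Kn^{-1}\sum_i\xi_{ij}\min(1,\gamma_n\xi_{ij})$. This is $o_p(1)$ because $E\xi_j\le1$. As $\hat\xi_{ij}\le K\xi_{ij}$ on $\mathcal E_K$, it remains to bound $n^{-1}\sum_i\xi_{ij}$ at late stages.

Let $H_0=\sup_j\xi_j$. The event $H_0>x$ requires the first $Y_j$ with $G(Y_j)<1/x$ to be observed. Therefore

$$x\Pr(H_0>x)\le\Pr\{0<G(Y_j)<1/x\text{ for some }j\}.$$

The right side tends to zero, because almost surely only finitely many $G(Y_j)$ are positive. Thus $\max_iH_{0i}/n\to0$ in probability.

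Now let $Q_j(x)=\#\{i:\xi_{ij}>nx\}$ and $\mu_j(x)=EQ_j(x)$, so that $\int_0^\infty\mu_j(x)dx=p_j$. For $q\ge1$ and $l\ge0$, apply Lemma A3 at level $x=2^{-q}$ with

$$\mathcal B=\{j:\mu_j(2^{-q})\le2^l\},\qquad\mu=2^l,\qquad\nu=2^q,\qquad r=\lceil e^22^l\rceil+2q.$$

The failure probabilities are at most $2^qe^{-2q}e^{-2^l}$, and their sum over $l\ge0$ and $q>q_0$ is at most $2^{-q_0}$. Outside these events, $Q_j(2^{-q})\le2e^2\mu_j(2^{-q})+9+2q$ for all $j$ and all $q>q_0$. If also $\max_iH_{0i}/n\le2^{-q_0}$, then for every $j$,

$$n^{-1}\sum_i\xi_{ij}\le\sum_{q>q_0}2^{-q}Q_j(2^{-q})\le4e^2p_j+\sum_{q>q_0}(9+2q)2^{-q}.$$

The right side is small for large $j$ and $q_0$. This proves sufficiency.

Under (P), each fixed stage converges uniformly almost surely, since $\|\hat G-G\|\to0$ almost surely and $G\ge G(\tau_c)$ on $[0,\tau_c]$. For $j>J$,

$$\hat F^{(j)}(\infty)\le\frac{n^{-1}\sum_iI(N_i>J)}{\hat G(\tau_c)},\qquad p_j\le\frac{\Pr(N>J)}{G(\tau_c)}.$$

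Apply the strong law and let $J\to\infty$. ∎

### Appendix A.6 Proof of Theorem 3

The errors of $\hat S_a$ and $\hat S_d$ are bounded linear images of $D_n$. The estimator $\hat S_b$ is the case $k=0$ of Appendices A.2 and A.3. This proves (i).

On finitely many stages, Lemma A4 gives joint convergence of these estimators and of their bootstrap versions. The maps $(F,S)\mapsto\int dF/S_-$ and $\Lambda\mapsto\prod(1-d\Lambda)$ are Hadamard differentiable on integrators of uniformly bounded variation, at targets with $S$ monotone and bounded away from zero (VW, Lemmas 3.9.17 and 3.9.30). The delta method and its bootstrap form (VW, Theorems 3.9.4 and 3.9.11) then give (ii) and (iii) on finitely many stages. This step is as in Li (2014).

It remains to verify (A7). Fix a stage, take norms over $[0,\tau_j]$, and let

$$e_j=\|\hat F_1-F_1\|+\|\hat F_2-F_2\|+\|\hat S-S\|.$$

We use the bound $|\int g\,dB|\le2\|g\|_v\|B\|$ and the identity

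$$\hat\Lambda_k-\Lambda_k=\int\Big(\frac1{\hat S_-}-\frac1{S_-}\Big)d\hat F_k+\int\frac{d(\hat F_k-F_k)}{S_-}.$$

Every target $S$ is nonincreasing. If $e_j\le\eta_0/2$, the first term is at most $3e_j/\eta_0^2$ and the second at most $2e_j/\eta_0$. If $e_j>\eta_0/2$, the truncated estimator errs by at most $2/\eta_0\le4e_j/\eta_0^2$, because $0\le\Lambda_k\le1/\eta_0$. Its error is thus always at most $5e_j/\eta_0^2$.

For $\hat S_c$, take $S=S_b$, $\eta_0=\inf_jS_b^{(j)}(\tau_j)$ and $\Lambda=\Lambda_1+\Lambda_2$. The jumps of $\hat\Lambda$ and $\Lambda$ are at most one. The Duhamel equation (Gill & Johansen, 1990) reads

$$\hat S_c(t)-S_c(t)=-\int_{(0,t]}\hat S_c(u-)\prod_{(u,t]}(1-d\Lambda)\ d(\hat\Lambda-\Lambda)(u).$$

The integrand is a product of two monotone functions with values in $[0,1]$, so $\|\hat S_c-S_c\|\le6\|\hat\Lambda-\Lambda\|$. Use this when $e_j\le\eta_0/2$, and use $\|\hat S_c-S_c\|\le1$ otherwise. In both cases $\|\hat S_c-S_c\|\le60e_j/\eta_0^2$.

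These bounds are uniform in $j$ and also hold for the bootstrap versions. So (A7) passes first to $\hat S_c$ and then to $\hat\Lambda_k$, and the end of Appendix A.3 applies. If $\inf_jw_j>0$, then $\sup_je_j\to0$ in probability, and the truncation is inactive with probability tending to one. ∎

### Appendix A.7 Proof of Theorem 4

Consider a stage with $0<v_j<\infty$, since (i) is trivial at the others. Write $c_i(t)=b_if_i(t)$, where

$$b_i=n^{-1/2}W_iw_jI(Y_{ij}\le C_i)/G^W(Y_{ij}).$$

Let $\bar b$ be the $r_j$th largest $b_i$, or zero if $r_j>n$. The scaled capped estimator is $\sum_i(b_i\wedge\bar b)f_i$.

Take $L\ge1$ and $M=3Ls_jr_j^{-1/2}$. On $\mathcal E_K$ we have $b_i\le Ka_{ij}$, so (A2) gives $\sum_i\Pr(b_i>M\mid\mathcal A)\le r_j/(9L^2)$. By conditional independence,

$$\Pr(\bar b>M\mid\mathcal A)\le\{e/(9L^2)\}^{r_j}\le L^{-2}e^{-r_j}.$$

Fewer than $r_j$ of the $b_i$ exceed $\bar b$. So when $\bar b\le M$, the sums capped at $\bar b$ and at $M$ differ by at most $r_jM$.

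Now apply (A4) with $u=Lr_j$. For all stages and both causes simultaneously,

$$\Big\|\sum_i(b_i\wedge\bar b)f_i-n^{1/2}w_j\Psi\Big\|\le(8A_1+5)L^2s_jr_j^{1/2}, \tag{A8}$$

except with probability at most

$$\delta_K+\sum_{j\ge1}\{L^{-2}(j+1)^{-2}+4(j+1)^{-2L}\}.$$

This is below $\delta$ for suitable $K$ and $L$ depending only on $\delta$. Since $r_j\le4\log(j+1)$, part (i) follows.

If $\sigma_j^2\log j\to0$, then (A8) gives (A7) for the capped estimator, for both choices of $W$. At a fixed stage, the scaled capped and uncapped estimators differ on $\mathcal E_K$ by at most $r_jK\max_ia_{ij}$. This is $o_p(1)$ by (A6) applied to that single stage. Lemma A4 and the end of Appendix A.3 now give (ii). ∎

### Appendix A.8 Proof of Theorem 5

By monotone convergence, there is $s>0$ such that $g_l=I\{G(Y_l)\ge s\}/G(Y_l)$ satisfies $w_l^2Eg_l\ge\sigma^2/4$ for all $l\in\mathcal B$. Put $\gamma^2=\log(m+1)/128$.

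Under $P_0$, let the causes be independent fair coin tosses given the event times. Under $P_l$, $l\in\mathcal B$, change only the $l$th coin, giving it success probability

$$\tfrac12+\gamma g_l(nEg_l)^{-1/2}.$$

This is a probability for large $n$, because $g_l\le1/s$. The change increases $n^{1/2}w_lF_1^{(l)}(\infty)$ by $\gamma w_l(Eg_l)^{1/2}\ge\gamma\sigma/2$ and leaves the other stages unchanged. The $m+1$ hypotheses are thus $\gamma\sigma/2$-separated in the loss of the theorem.

A coin with success probability $\frac12+x$ has Kullback–Leibler divergence at most $4x^2$ from a fair coin. Given the event times, the $l$th cause is observed with probability $G(Y_l)$. The divergence of the observed sample under $P_l$ from that under $P_0$ is therefore at most

$$4\gamma^2E\{G(Y_l)g_l^2\}/Eg_l=4\gamma^2=\log(m+1)/32.$$

For $m\ge2$ this is at most $\alpha\log m$ with $\alpha=1/16$. By Theorem 2.5 of Tsybakov (2009), every estimator then errs by at least half the separation, under one of the hypotheses, with probability at least

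$$\frac{\sqrt m}{1+\sqrt m}\Big(1-2\alpha-\sqrt{\frac{2\alpha}{\log m}}\Big)>\frac14.$$

For $m=1$, Pinsker's inequality bounds the total variation distance by $0.11$, and the same conclusion follows by testing between the two hypotheses. Finally, $\gamma\sigma/4\ge\sigma\sqrt{\log(m+1)}/50$. ∎
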